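# The Minimax Computing Budget for Finding Simplest Good Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Zhou, and Chen select the $m$ simplest among the best $g$ of $k$ designs by trying to identify all of the best $g$. They ask what can be gained by not doing so. We answer this question for the worst case over an indifference zone. The noise is Gaussian with known variance $\sigma^2$, a gap $\delta$ of unknown location separates the good designs from the rest, the required probability of correct selection is fixed in $(2/3,1)$, and $g\to\infty$.

First, for $g=o(k)$ we determine the least budget of a sequential procedure to within $o(k\log g)$. This covers every $m\le g$ and every assignment of complexities under which the simplest class need not contain an answer. If all complexity classes have size $o(k)$, the budget is
$$(1+o(1))\,\frac{\sigma^2}{2\delta^2}\,k\log\max(g,m^4).$$
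The best possible saving over identifying all good designs is then a factor $\min(4,\log g/\log m)$, asymptotically. Second, under the same conditions we determine the budget for selecting the best such $m$ designs, with tolerance $\delta$. Third, we determine the budget when complexities are distinct, $g/k$ tends to a limit in $(0,1)$, and $m=o(k)$.

**Keywords:** simulation-based optimization, complexity preference, indifference zone, minimax budget.

## I. Introduction

A designer with several acceptable options usually takes the one that is cheapest to build or operate. Jia, Zhou, and Chen [1] gave this preference an ordinal form: the best $g$ of $k$ designs are good, and the task is to return the $m$ simplest of them. Their allocation rules maximize lower bounds on the probability of correct selection (PCS). These bounds count only outcomes in which the observed top $g$ are the true top $g$. The authors note that an answer can be correct without this event, and they leave open what can be gained from that. They also ask how changing the complexities affects the PCS.

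Much is known about neighboring problems. Bechhofer [2] introduced the indifference zone. Chen et al. [3] and Zhang et al. [4] allocate a budget for selecting a top subset, and Yan et al. [5] treat complexity preference when goodness is defined by a known threshold. Degenne [6] and Goldberger [7] limit the attainable error exponents as the budget grows with $k$ fixed. For growing $k$, Jacobovic and Zuk [8] find the sample size of single-stage subset selection. Sequential selection of the top $g\le k/2$ takes on the order of $k\log g$ samples [9], [10], while selecting an arbitrary good design can be much cheaper [11]. These results do not determine the budget needed for the simplest good designs.

The problem has two difficulties. First, a simple good design may be overlooked among many bad ones. Second, goodness is relative. Even if the performance of a design is known exactly, one must count the designs that beat it. The two difficulties interact, because the count becomes easier when many designs lie near the boundary.

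This paper makes three contributions, all for the asymptotic worst-case criterion of Section II. First, we prove lower bounds for overlooking and for approximate counting that hold for every sequential procedure. Second, we match them when $g=o(k)$, for both selection problems of [1], the second with tolerance $\delta$. To first order, the complexities enter through only three numbers. Third, we match them for distinct complexities when $g$ is proportional to $k$ and $m=o(k)$.

The closest earlier work concerns noisy bits. Building on Feige et al. [12], Wang et al. [13] and Gu et al. [14] found the exact leading constant for deciding whether at least $g$ of $k$ bits equal one. Our lower bound for $m=1$ is a Gaussian analogue of theirs. The device of making some items indistinguishable and revealing the others also comes from these papers, especially [14]. The dependence on $m$ and on the complexities is new here, as are the matching procedures for arbitrary real performances with an unknown boundary. These procedures use halving as in [9] and the estimator of Horvitz and Thompson [15].

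Section II states the problem, Section III proves the results, Section IV evaluates them on examples, and Section V concludes.

## II. Problem Formulation

### A. Simplest Good Designs

The set $\Theta$ contains $k$ designs. Design $\theta$ has an unknown performance $J(\theta)$, with smaller values better, and a known complexity $C(\theta)\in\{1,\dots,M\}$. Replications of $\theta$ are independent $N(J(\theta),\sigma^2)$. Let $\Theta_i\ne\varnothing$ be the class of complexity $i$, let $G$ be the set of the best $g$ designs, and let $G_i=G\cap\Theta_i$. Designs outside $G$ are *bad*.

*Assumption 1:* For an unknown $\tau$ and a known $\delta>0$, good designs have $J\le\tau$ and bad designs have $J\ge\tau+\delta$.

Let $1\le m\le g$. As in [1], a set $S$ is an *mSG* if $|S|=m$, $S\subset G$, and no design in $G\setminus S$ is simpler than a member of $S$. An mSG is a *bSG* if $J(\theta)\le J(\theta')$ whenever $\theta\in S$ and $\theta'\in G\setminus S$ have equal complexity.

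Good designs can be arbitrarily close, so we relax the last inequality to $J(\theta)<J(\theta')+\delta$ and call the result a *$\delta$-bSG*. For distinct complexities the three notions coincide.

### B. Minimax Budgets

Fix $\sigma$, $\delta$, and $\alpha\in(0,1/3)$. A procedure may be sequential and randomized, but may never use more than $T$ replications. Let $T_{\rm m}$ be the least $T$ for which some procedure returns an mSG with probability at least $1-\alpha$ for every $J$ satisfying Assumption 1. Define $T_{\rm b}$ likewise for a $\delta$-bSG. This criterion is frequentist, whereas [1] uses a posterior PCS.

Logarithms are natural, $x_+=\max(x,0)$, and
$$v=\sigma^2/\delta^2,\qquad L=\log g,\qquad \lambda=\log m .$$

Put $K_i=|\Theta_1|+\dots+|\Theta_i|$ and define
$$R=\min\{i:K_i\ge k-g+m\},\qquad h=K_R-(k-g+m)+1 .$$
The first $R$ classes contain at least $m+h-1$ good designs, so later classes never contribute to an mSG. If $R=1$, the simplest class always contains an mSG. We treat $R\ge2$.

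Let $k_1$, $k_2$, $k_3$ count the designs with $C=1$, with $1<C<R$, and with $C\ge R$. For $0\le z\le\lambda$ define
$$
x_z(\theta)=\begin{cases}
\max\{2z,\ \lambda/2\}, & C(\theta)=1,\\
\max\{2z,\ \lambda/2,\ L/2-z\}, & 1<C(\theta)<R,\\
\max\{2(z-\log h),\ w,\ L/2-z\}, & C(\theta)\ge R.
\end{cases}\tag{1}
$$
Here $w=\frac12(\lambda-\log h)_+$ for the mSG problem and $w=\lambda/2$ for the $\delta$-bSG problem. The function $\Phi(z)=\sum_\theta x_z(\theta)$ is convex, with endpoint values
$$\Phi(0)=k_1\lambda/2+(k-k_1)L/2,\tag{2}$$
$$\Phi(\lambda)=2k_1\lambda+k_2\max\{2\lambda,\ L/2-\lambda\}+k_3\max\{2(\lambda-\log h),\ w,\ L/2-\lambda\}.\tag{3}$$

## III. Main Results

We rescale so that $\delta=1$ and the noise variance is $v$. We fix $\varepsilon\in(0,1/20)$, let $g\to\infty$, and finally let $\varepsilon\to0$. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly under Assumption 1.

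### A. The Cost of Counting and of Finding

A *block* is a set $B$ of $\kappa$ designs, of which a uniformly random subset of size $s$ is *planted* and the rest are *ordinary*. Each type has a common performance, and the two values differ by $d\in\{1,2\}$. Performances outside $B$ are independent of the planted subset. Write $P_s$ for the resulting law when a given procedure is run and returns $S$.

Let $y\to\infty$ and $\bar n=\lfloor 2(1-\varepsilon)vy/d^2\rfloor$. The block is *short*, an event denoted by $E$, if at most $(1-\varepsilon)\kappa$ of its designs receive more than $\bar n$ replications. For integers $N\ge1$ with $s+N+m=o(\kappa)$, we establish two facts.

**(a)** If $s\ge N^2e^y$, then $P_s(A\cap E)-P_{s+N}(A\cap E)\to0$ for every event $A$ determined by $S$.

**(b)** If $s\ge Ne^y$, then $P_s(E\text{ and }S\text{ omits fewer than }N\text{ planted designs})\to0$.

Let $f_0$ and $f_1$ be the densities of the first $\bar n$ observations of an ordinary and a planted design. Under $f_0$, the variable $\log(f_1/f_0)$ has mean $-\bar nd^2/(2v)\ge-(1-\varepsilon)y$ and variance at most $2y$. Put $p=e^{-(1-\varepsilon/2)y}$. By Chebyshev's inequality, the set $\{f_1\ge pf_0\}$ has $f_0$-probability $\pi\to1$.

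Let $f_*$ be $f_0$ conditioned on this set. Then $f_0\ge\pi f_*$ and $f_1\ge p\pi f_*$. We may therefore regard designs as independently *masked*, with probability $\pi$ if ordinary and $p\pi$ if planted. The first $\bar n$ observations of a masked design have density $f_*$, whatever its type.

It follows that $P_s$ can be generated in the following way.

1. Take $s$ planted cards and $\kappa-s$ ordinary cards, and mask them with these probabilities.
2. Deal the unmasked cards to random designs of $B$. These designs draw their first $\bar n$ observations from the remaining components of the two mixtures. The other designs draw them from $f_*$.
3. Give the masked cards independent uniform labels in $[0,1]$, and stack them with the smallest label on top.
4. When the procedure requests observation $\bar n+1$ of a design without a card, deal that design the top card. When the procedure stops, deal the remaining cards at random.

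Call a card *buried* if it is masked and its label exceeds $1-\varepsilon/2$. This has probability $r_1=p\pi\varepsilon/2$ for a planted card and $r_0=\pi\varepsilon/2$ for an ordinary card. W.h.p., at least $(1-\varepsilon)\kappa$ masked cards are not buried and at least $\varepsilon\kappa/4$ are buried. When this holds and $E$ occurs, no buried card is dealt during the run.

For (a), consider the run up to the first time a buried card is needed. Its law depends on $s$ only through the numbers of planted and of ordinary cards that are not buried. These are independent $\mathrm{Bin}(s,1-r_1)$ and $\mathrm{Bin}(\kappa-s,1-r_0)$ variables. By unimodality, adding $N$ trials changes a binomial law in total variation by at most $N$ times its largest point probability. Hence the difference in (a) is at most
$$O\!\left(\frac{N}{\sqrt{sr_1}}+\frac{N}{\sqrt{\kappa r_0}}\right)+o(1)=o(1),$$
because $sp\ge N^2e^{\varepsilon y/2}$ and $\kappa\ge N^2e^y$.

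For (b), the number of buried planted cards is binomial with mean at least $(\pi\varepsilon/2)Ne^{\varepsilon y/2}$. It is therefore at least $2N$ w.h.p. If no buried card is dealt during the run, each lands in $S$ with probability at most $4m/(\varepsilon\kappa)=o(1)$. By Markov's inequality, w.h.p. at least half of the buried planted cards then land outside $S$. This proves (b).

We now turn these facts into a budget bound. Call $x=2y/d^2$ the *rate* of the block. Consider a random problem that satisfies Assumption 1 and has two disjoint, independently planted blocks $B_1,B_2$ with rates $x_1,x_2$. Pass to a subsequence along which all bounded ratios under consideration converge. Call $B_i$ *active* if $|B_i|x_i/(kL)$ has a positive limit. Suppose that each active block is of one of two kinds.

- *Counting.* Fact (a) applies, and changing the number of planted designs by $N$ preserves Assumption 1. Some event $A$ is necessary for a correct answer before the change and is incompatible with a correct answer after it.
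- *Finding.* Fact (b) applies, and every correct answer omits fewer than $N$ planted designs.

In either case, a procedure with guaranteed PCS $1-\alpha$ satisfies
$$\Pr\{S\text{ is correct and }B_i\text{ is short}\}\le\alpha+o(1).$$
A block that is not short uses more than $(1-\varepsilon)^2v|B_i|x_i$ replications. If $T$ were at most the sum of these amounts over the active blocks, some active block would always be short. This would give $1-\alpha\le2\alpha+o(1)$, contrary to $\alpha<1/3$. Therefore
$$T\ge v\,(|B_1|x_1+|B_2|x_2)-o(kL).\tag{4}$$

### B. Selecting an mSG or a $\delta$-bSG When $g=o(k)$

We show that the budget is $v\max\{\Phi(0),\Phi(\lambda)\}+o(kL)$.

**Lower bound.** In the four examples below, designs not mentioned have performance $1$, and rates are given up to $o(L)$.

*Example 1.* Suppose $(k-k_1)/k$ has a positive limit. Give one design $\theta_0\in\Theta_1$ performance $0$. In $B_1=\Theta_1\setminus\{\theta_0\}$ plant $s_1=\lfloor(m-1)/2\rfloor$ designs at $-1$, taking $s_1=0$ instead if $k_1/k\to0$. In $B_2=\Theta\setminus\Theta_1$ plant $g-1-s_1$ designs at $-1$.

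Since $|G_1|\le m$, every mSG contains $\theta_0$. One more planted design in either block makes $\theta_0$ bad and preserves Assumption 1. Both blocks are thus of the counting kind, with $N=1$, $d=2$, and rates $\lambda/2$ and $L/2$. So (4) gives the bound $\Phi(0)$. If instead $(k-k_1)/k\to0$, then $\Phi(0)\le\Phi(\lambda)+o(kL)$ and this example is not needed.

*Example 2.* Let $K$ be $k_1$ or $k_1+k_2$, and suppose $K/k$ has a positive limit. Let $B_1$ consist of the $K$ simplest designs and $B_2$ of the rest. The definition of $R$ gives $|B_2|>g-m$. Plant $m$ designs at $0$ in $B_1$ and $g-m$ designs at $-1$ in $B_2$.

The only mSG is the planted set of $B_1$. So $B_1$ is of the finding kind, with $N=1$, $d=1$, and rate $2\lambda$. Planting $m$ more designs in $B_2$ makes all of $B_1$ bad. So $B_2$, if active, is of the counting kind, with $N=m$, $d=2$, and $y=\log((g-m)/m^2)$. The resulting bound is
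$$2K\lambda+(k-K)(L/2-\lambda)_+ .\tag{5}$$
If $K/k\to0$, then $k_1/k\to0$ and (5) already follows from Example 1.

*Example 3.* Suppose $k_3/k$ has a positive limit. Give performance $0$ to the $g-m-h+1$ designs with $C>R$. Let $B_1$ be the union of the classes below $R$, and let $B_2=\Theta_R$. Plant $s_1=\lfloor m/2\rfloor$ designs at $0$ in $B_1$, taking $s_1=0$ instead if $|B_1|/k\to0$. Plant $m+h-1-s_1$ designs at $0$ in $B_2$.

An mSG omits no planted design of $B_1$ and exactly $h-1$ of $B_2$. Both blocks are of the finding kind, with $N=1$ and $N=h$ respectively. The bound is
$$2(k_1+k_2)\lambda+2k_3(\lambda-\log h)_+ .\tag{6}$$

*Example 4 ($\delta$-bSG only).* Modify Example 3 inside $\Theta_R$. Give performance $0$ to $m+h-1-s_1-\lfloor m/4\rfloor$ fixed designs. Let $B_2$ be the rest of $\Theta_R$, and plant $\lfloor m/4\rfloor$ designs at $-1$ there.

Every mSG contains a design of $\Theta_R$ with performance $0$. A $\delta$-bSG must therefore contain all planted designs of $B_2$. This block is of the finding kind, with $N=1$ and $d=2$. The bound is
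$$2(k_1+k_2)\lambda+k_3\lambda/2 .\tag{7}$$
If $k_3/k\to0$, then (6) and (7) follow from (5).

When $L/2-\lambda\ge2\lambda$, (3) equals (5) with $K=k_1$. Otherwise (3) is the largest of (5) with $K=k_1+k_2$, of (6), and, for the $\delta$-bSG problem, of (7). The lower bound follows.

**Screening and refining.** For $x\ge0$ let
$$n(x)=\lceil v(x+\varepsilon L)/(1-6\varepsilon)^2\rceil,\qquad \omega=g^{-\varepsilon/2}.$$
To *screen* a design at level $x$ is to compute the mean of $n(x)$ replications. By the Gaussian tail bound, the error of this mean in a given direction exceeds
$$\varepsilon,\quad 1-6\varepsilon,\quad 2-12\varepsilon\qquad\text{with probability at most}\qquad g^{-\varepsilon^3/2},\quad \omega e^{-x/2},\quad \omega e^{-2x},\tag{8}$$
respectively.

To *refine* a set $U$, proceed in rounds $j=1,2,\dots$ while its current size $u$ exceeds $4g$. In round $j$, simulate each member $\lceil8v(2L+j)\rceil$ times and keep the best $\lfloor u/2\rfloor$. Then estimate each survivor by the mean $Y$ of $\lceil4vL/\varepsilon^2\rceil$ fresh replications. Return the best $g$, or all of them if there are fewer. The cost is $O(|U|L+gL/\varepsilon^2)$.

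In round $j$, a sample mean falls on the wrong side of $\tau+1/2$ with probability at most $g^{-2}e^{-j}$. Outside an event of probability $(g+4)g^{-2}e^{-j}$, this happens to no good design and to at most $u/4$ bad ones. Since $g+u/4\le u/2$, all good designs are then kept. The final estimates all have error at most $\varepsilon$, except with probability $8/g$. Hence, w.h.p., *refinement returns all of $U\cap G$, and every returned estimate is within $\varepsilon$ of the true performance*.

In Algorithm 1, a design *passes* a screen if its sample mean is at most $c$.

---

**Algorithm 1** Selection when $g=o(k)$

**Step 0:** Simulate each design $n(0)$ times, and let $b$ be the $\lceil\varepsilon k\rceil$-th smallest sample mean. Set $c=b-2\varepsilon$ and $\ell=c-1+4\varepsilon$.

**Step 1:** Screen all designs at level $0$ and refine those that pass. Let $W$ consist of the returned designs with $\ell-1+2\varepsilon<Y\le\ell$, and let $N=|W|$. If $N=0$, set $z=0$ and go to Step 3. Otherwise set $z=\log\min(N,m)$.

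**Step 2:** Screen $\Theta_1$ at level $\lambda/2$ and the other designs at level $(L/2-z)_+$. Put each design in a set $Q$ independently with probability $\varepsilon$. Refine $Q$ together with the designs that passed. Among the returned designs outside $W$ with $Y\le\ell$, count $1$ for each that passed and $1/\varepsilon$ for each that did not. If the total $Z$ is less than $g-N/2$, *accept* $\ell$. Otherwise reset $z=0$.

**Step 3:** Screen each $\theta$ at level $x_z(\theta)$, reusing the screening replications of Step 2. Refine those that pass. If $\ell$ was accepted, delete the returned designs with $Y>\ell$. Output the first $m$ remaining designs, ordered by complexity and then by $Y$.

---

All other replications are fresh. The algorithm stops with an arbitrary answer if it is asked to refine more than $4\varepsilon k$ designs, or if fewer than $m$ designs remain.

**Budget.** The levels in Step 2 never exceed those in Step 3, whether or not $z$ is reset. By convexity of $\Phi$, the total cost is always at most
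$$v\max\{\Phi(0),\Phi(\lambda)\}+O(\varepsilon kL)+o(kL),$$
where the constant in $O(\cdot)$ depends only on $v$.

**Analysis of Steps 0 and 1.** By (8) and Markov's inequality, w.h.p. at most $\varepsilon k/2$ sample means in Step 0 have error greater than $\varepsilon$. Since $g=o(k)$, some accurately estimated bad design then has sample mean at most $b$. Thus
$$c\ge\tau+1-3\varepsilon,\qquad \ell\ge\tau+\varepsilon .$$
Moreover, at most $3\varepsilon k/2$ designs have $J<c+\varepsilon$. Each other design passes a screen with probability $o(1)$, and $|Q|\le3\varepsilon k/2$ w.h.p. So the limit $4\varepsilon k$ is respected w.h.p.

Call a good design *deep* if $J\le\ell-1+3\varepsilon$, and *shallow* otherwise. By (8), a screen at level $x$ loses a good design with probability at most $\omega e^{-x/2}$. It loses a deep design with probability at most $\omega e^{-2x}$.

W.h.p., at least half of the shallow designs pass in Step 1, and those that pass enter $W$. Hence there are at most $2N$ shallow designs.

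Say that $\ell$ *separates* if $\ell<\tau+1-\varepsilon$. In that case a refined design is good exactly when $Y\le\ell$, and $W\subset G$. If $\ell$ does not separate, then $\tau\le\ell-1+\varepsilon$. All good designs are then deep, and $W\cap G=\varnothing$.

From now on we condition on Steps 0 and 1. Only two level functions can then occur in Step 3. We bound failure probabilities for each separately, so the reuse of replications does no harm.

**Analysis of Step 2.** Suppose $N\ge1$ and $|G_1|\le2m$. Give each design in $G\setminus W$ weight $1$ if it passes, $1/\varepsilon$ if it fails and lies in $Q$, and $0$ otherwise. These weights are independent with mean $1$, and each has variance at most $1/\varepsilon$ times its failure probability. Their sum $Z^*$ therefore satisfies
$$\operatorname{Var}Z^*\le\frac{\omega}{\varepsilon}\left(2N+2me^{-\lambda}+ge^{-(L-2z)_+}\right)\le\frac{5\omega N^2}{\varepsilon}.$$
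So $Z^*$ is within less than $N/2$ of $|G\setminus W|$ w.h.p. If $\ell$ separates, then $Z=Z^*$ and $|G\setminus W|=g-N$. If it does not, then $Z\ge Z^*$ and $|G\setminus W|=g$. Thus, w.h.p., $\ell$ is accepted exactly when it separates.

**Analysis of Step 3.** Fix a bSG $S^*$. Let $t\le R$ be its largest complexity, and let $r=|S^*\cap\Theta_t|$. We show that the output is an mSG w.h.p.

*Case 1: $|G_1|\le2m$ and $\ell$ is not accepted.* Either $N=0$ or $\ell$ does not separate, so all good designs are deep. At level $x_0$ the expected number lost is at most $\omega(2me^{-\lambda}+ge^{-L})=3\omega$. So refinement returns exactly $G$ w.h.p.

*Case 2: $|G_1|\le2m$ and $\ell$ is accepted.* The remaining designs are exactly the good designs that pass. Among members of $S^*$ with complexity below $R$, the expected number lost is at most
$$\omega\left(\min(2N,m)e^{-z}+me^{-\lambda}\right)\le3\omega .$$
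This settles the case $t<R$.

If $t=R$, we also need $r$ members of $G_R$ to pass. Fix $r+h-1$ members of $G_R$, which is possible by the definition of $h$. At most $\min(2N,m+h)\le2e^z+h$ of them are shallow. By (1), the expected number lost is at most
$$\omega\left[(2e^z+h)\min(1,he^{-z})+(m+h)\min(1,h/m)\right]\le5\omega h .$$
By Markov's inequality, fewer than $h$ are lost w.h.p.

*Case 3: $|G_1|>2m$.* At either level, at least $m$ members of $G_1$ pass w.h.p. They are returned, are not deleted, and precede every bad design in the final order. The output is an mSG regardless of Step 2.

For the $\delta$-bSG problem, all levels in (1) are at least $\lambda/2$. So w.h.p. every deep member of $S^*$ passes. Suppose $\theta\in S$ and $\theta'\in G\setminus S$ have equal complexity, which must be $t$. There are three possibilities.

- If $\theta'$ passed, then $Y(\theta)\le Y(\theta')$, so $J(\theta)\le J(\theta')+2\varepsilon$.
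- If $\theta'$ is shallow, then $J(\theta')>\tau-1\ge J(\theta)-1$.
- If $\theta'$ is deep and failed, then $\theta'\notin S^*$. The $r$ members of $S^*\cap\Theta_t$ are no worse than $\theta'$, so they are deep and passed. Thus $Y(\theta)\le J(\theta')+\varepsilon$, and again $J(\theta)\le J(\theta')+2\varepsilon$.

The output is therefore a $\delta$-bSG w.h.p. Letting $\varepsilon\to0$ completes the proof of our first theorem.

**Theorem 1:** *Fix $\sigma$, $\delta$, and $\alpha\in(0,1/3)$. Let $g\to\infty$ with $g=o(k)$, $1\le m\le g$, and $R\ge2$. Then each of $T_{\rm m}$ and $T_{\rm b}$ equals*
$$\frac{\sigma^2}{\delta^2}\max\{\Phi(0),\Phi(\lambda)\}+o(k\log g),$$
*with (2), (3), and the corresponding value of $w$. In particular, if every complexity class has $o(k)$ designs, both budgets are*
$$(1+o(1))\,\frac{\sigma^2}{2\delta^2}\,k\log\max(g,m^4).$$

The last statement follows because $k_1$ and $k_3\le|\Theta_R|+g$ are then both $o(k)$.

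### C. Selecting an mSG When $g$ Is Proportional to $k$

Now suppose that the complexities are distinct, $g/k\to\gamma\in(0,1)$, and $m=o(k)$. We show that the budget is $v\Psi+o(kL)$, where
$$\Psi=\max\{kL/2,\ \ 2(k-g)\lambda+g(L/2-\lambda)_+\}.\tag{9}$$

**Lower bound.** Let $s=\lfloor k/\log k\rfloor$. First give the simplest design performance $0$. Form a block of $k-g$ designs at $1$, with $s$ of them planted at $-1$. Form another of $g-1$ designs at $-1$, with $s$ of them planted at $1$.

The simplest design is good. It becomes bad if the first block gains a planted design or the second loses one. Both blocks are of the counting kind with rate $L/2$, so (4) gives $kL/2$.

Next let $B_1$ consist of the $k-g-s+m$ simplest designs, at $1$, with $m$ of them planted at $0$. Let $B_2$ consist of the other designs, at $-1$, with $s$ of them planted at $1$. Then $B_1$ is of the finding kind with rate $2\lambda$.

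If $B_2$ is active, then $m\le\sqrt g$, and planting only $s-m$ designs there makes all of $B_1$ bad. So $B_2$ is of the counting kind with $y=\log((s-m)/m^2)$. Now (4) gives the second term of (9).

**Preparation for the upper bound.** Put $\eta=\varepsilon^3$. Attach to each design a *measurement* $Y$, the mean of $\lceil4v\log k/\varepsilon^2\rceil$ separate replications, which is paid for only when read. W.h.p. all measurements have error at most $\varepsilon$, and we condition on their values. Reading $O(\eta k)$ of them costs $O(\varepsilon kL)$. Call a number $u$ a *cutoff* if $G=\{Y\le u\}$.

Simulate each design $n(0)$ times. Let $b$ and $b'$ be the sample means of ranks $g+\lceil\eta k\rceil$ and $g-\lceil\eta k\rceil$. Put
$$c=b-2\varepsilon,\quad c'=b'+2\varepsilon,\quad \ell=c-1+4\varepsilon,\quad \ell'=c'+1-5\varepsilon .$$
W.h.p. at most $\eta k/2$ sample means have error above $\varepsilon$. As before, this gives $c\ge\tau+1-3\varepsilon$ and $c'\le\tau+3\varepsilon$. Hence good designs have $Y\le\ell$ and bad designs have $Y>\ell'$. It also shows that at most $2\eta k$ bad designs have $J<c+\varepsilon$, and at most $2\eta k$ good designs have $J>c'-\varepsilon$.

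A screen now labels a design *low* if its sample mean is below $c'$, *high* if it is above $c$, and *middle* otherwise. We read the measurements of all middle designs. In each screen, w.h.p. at most $3\eta k$ bad designs are not high and at most $3\eta k$ good designs are not low.

Define the intervals $I=(\ell-1+7\varepsilon,\ \ell]$ and $I'=(\ell,\ \ell'+1-6\varepsilon)$. By (8), at level $x$:

- a design with $Y\le\ell-1+7\varepsilon$ is high with probability at most $\omega e^{-2x}$;
- a design with $Y\ge\ell'+1-6\varepsilon$ is low with probability at most $\omega e^{-2x}$;
- a design with $Y\le\ell$ is high with probability at most $\omega e^{-x/2}$;
- a design with $Y>\ell'$ is low with probability at most $\omega e^{-x/2}$.

---

**Algorithm 2** Selection when $g$ is proportional to $k$

**Step 1:** Screen all designs at level $0$. Let $D$ be the set of designs that are not low, and let $N$ count the middle designs with $Y\in I$.

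**Step 2:** If $\ell<\ell'$, or if some middle design has $Y\in I'$, set $u=\ell'$, screen $D$ at level $2\lambda$, and go to Step 5.

**Step 3:** If $N\ge1$, set $z=\log\min(N,m)$ and screen all designs at level $(L/2-z)_+$. Let $a=1\{Y\le\ell\}$. Let $\hat a$ equal $1$, $0$, or $a$ for low, high, or middle designs, respectively. Draw $Q$ by including each design independently with probability $\eta$, read its measurements, and compute
$$Z=\sum_\Theta\hat a+\eta^{-1}\sum_Q(a-\hat a).$$
If $Z<g+N/2$, set $u=\ell$, screen $D$ at level $\max(2z,\lambda/2)$, and go to Step 5.

**Step 4:** Screen all designs at level $L/2$. Score low designs $-\infty$, high designs $+\infty$, and middle designs $Y$. Let $u$ be the larger of $\ell'$ and the $g$-th smallest score.

**Step 5:** The candidates are the designs outside $D$ and those not high in the last screen. Read the measurements of the simplest $m+\lceil6\eta k\rceil$ candidates. Output the simplest $m$ of these with $Y\le u$.

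---

The screens after Step 1 share one fresh stream of replications per design. The algorithm stops arbitrarily if $|D|>k-g+3\eta k$ or if more than $30\eta k$ measurements are needed. W.h.p. neither happens.

**Correctness.** W.h.p. there are at most $6\eta k$ bad candidates. It therefore suffices to show that $u$ is a cutoff and that the $m$ simplest good designs are candidates. We repeatedly use the fact that every bad measurement exceeds every good one by at least $1-2\varepsilon$.

In Step 2, $\ell'$ is clearly a cutoff if $\ell<\ell'$. A design with $Y\in I'$ is bad and forces all good measurements below $\ell'$, so $\ell'$ is a cutoff in that case too. At level $2\lambda$, the probability of losing one of the $m$ simplest good designs is at most $\omega$.

Suppose Step 2 does not apply. Then $\ell\ge\ell'$, so $I\cup I'\subset[c'+2\varepsilon,\ c-2\varepsilon]$. Each design with $Y\in I\cup I'$ is middle in Step 1 with probability $1-o(1)$. Hence, w.h.p., no design has $Y\in I'$ and at most $2N$ have $Y\in I$.

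In Step 3, $Z$ is unbiased for $\sum a$, and its variance is at most
$$\eta^{-1}\omega\left(2N+ke^{-(L-2z)_+}\right)=o(N^2).$$
If $\ell$ is a cutoff, then $\sum a=g$. Otherwise some bad design has $Y\le\ell$, so no good design has $Y\in I$, and $\sum a\ge g+N$. The test is therefore correct w.h.p. If it accepts, the probability of losing one of the $m$ simplest good designs is at most $\omega(\min(2N,m)e^{-z}+me^{-\lambda})\le3\omega$.

When Step 4 is reached, no good design has $Y\in I$. So w.h.p. no good design is high. Let $\theta^\circ$ be the good design with the largest measurement. If $Y(\theta^\circ)\le\ell'$, then $u=\ell'$ is a cutoff. Otherwise every bad design has $Y\ge\ell'+1-6\varepsilon$, so w.h.p. no bad design is low and $\theta^\circ$ is middle. Then $u=Y(\theta^\circ)$ is a cutoff.

**Budget.** Apart from $O(\varepsilon kL)$, the three routes to Step 5 cost $v$ times
$$2(k-g)\lambda,\qquad (k-g)\max\{2z,\lambda/2,L/2-z\}+g(L/2-z)_+,\qquad kL/2 .$$
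The middle expression is convex in $z$ and is at most $\Psi$ at both $z=0$ and $z=\lambda$. This completes the proof of the second theorem.

**Theorem 2:** *Fix $\sigma$, $\delta$, and $\alpha\in(0,1/3)$. Suppose that the complexities are distinct, $k\to\infty$, $g/k\to\gamma\in(0,1)$, and $m=o(k)$. Then*
$$T_{\rm m}=T_{\rm b}=\frac{\sigma^2}{\delta^2}\max\left\{\frac k2\log g,\ \ 2(k-g)\log m+\frac g2\Big(\log\frac g{m^2}\Big)_+\right\}+o(k\log g).$$

## IV. Examples

The table gives the limit of the minimax budget divided by $vk\log g$ when $m=\lceil g^a\rceil$. The entries come from the two theorems and involve no simulation.

| Setting | $a=0$ | $a=1/4$ | $a=1/2$ | $a=3/4$ |
|---|---|---|---|---|
| Identifying all of $G$, $g=o(k)$ | 2 | 2 | 2 | 2 |
| Distinct complexities, $g=o(k)$ | 0.5 | 0.5 | 1 | 1.5 |
| Five equal classes, $g=o(k)$, mSG | 0.4 | 0.45 | 0.8 | 1.2 |
| Five equal classes, $g=o(k)$, $\delta$-bSG | 0.4 | 0.45 | 0.85 | 1.275 |
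| Two equal classes, $g=o(k)$, mSG | 0.25 | 0.375 | 0.5 | 0.75 |
| Distinct complexities, $g=k/2$ | 0.5 | 0.5 | 0.5 | 0.75 |

*Remark 1.* The first row is Theorem 1 with $m=g$. It bounds the budget of any procedure that guarantees the event on which the bounds of [1] rest. When $g=o(k)$ and all classes have size $o(k)$, giving up that event saves a factor $\min(4,\log g/\log m)$ asymptotically, and no procedure saves more. In this setting, selecting $g^{1/4}$ simplest good designs costs no more to first order than selecting one.

*Remark 2.* Equal allocation loses more. Take distinct complexities, $g=o(k)$, and the two performance values $\tau$ and $\tau+\delta$. Make every bad design simpler than every good one. The selection rule of [1] is then correct only if the observed top $g$ are the true top $g$. Since the maximum of $j$ standard normals is $(1+o(1))\sqrt{2\log j}$ in probability, equal allocation needs
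$$T\ge(2-o(1))\,vk\left(\sqrt{\log g}+\sqrt{\log(k-g)}\right)^2\ge(8-o(1))\,vk\log g .$$
For $m\le g^{1/4}$ this is at least $16-o(1)$ times the minimax budget.

*Remark 3.* Theorem 1 shows how changing the complexities changes the budget. Only $k_1$, $k_3$, and $h$ matter, so splitting or merging the classes strictly between $1$ and $R$ has no first-order effect. A $\delta$-bSG can cost more than an mSG to first order only if $m>g^{1/3}$ and $k_3$ is of order $k$.

*Remark 4.* In Theorem 2 with $\gamma\ge3/4$, the budget is $(1+o(1))\frac v2k\log g$ for every $m=o(k)$. Counting then always dominates finding.

*Remark 5.* The upper bounds use the noise only through Gaussian tail bounds. They remain valid for unequal variances at most $\sigma^2$, and for sub-Gaussian noise with variance proxy $\sigma^2$.

## V. Conclusion

We have determined, to first order and under an indifference zone, how far the selection of simplest good designs can be improved by not identifying every good design. The budget is set by two costs: finding the simple good designs, and counting the designs that beat them. When $g=o(k)$ and the classes are small, the second cost limits the saving to a factor of four, and the first takes over at $m=g^{1/4}$.

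The results are asymptotic and concern the worst case. We do not claim that the two algorithms outperform those of [1] on small problems. Bounded $g$, and $g$ proportional to $k$ with tied complexities or with $m$ proportional to $k$, are not settled here.
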